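# Optimal Structure Approximation of Most Probable Explanations for Binary and Ordered Variables under Random Soft Evidence, Assuming NP ≠ RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structure approximation of the most probable explanation (MPE) in a Bayesian network is judged by how closely its values match those of the MPE. Kwisthout showed that very little can be achieved efficiently in the worst case, and raised the possibility of settings where MPE stays intractable but its structure can be approximated well. We exhibit such a setting and determine the best accuracy attainable in it. The tables are positive, the total influence on each variable is at most $\beta$, and each variable receives independent random soft evidence. Otherwise the graph and the tables are arbitrary. For binary variables and uniformly random soft evidence, let $m$ be the largest solution of $m=\tanh(\beta m)$. In expectation, and up to any fixed $\varepsilon>0$, a polynomial-time algorithm determines *with certainty* the MPE values of a fraction $1-m$ of the variables, and gets a fraction $1-m/2$ right. Unless NP = RP, neither guarantee can be improved for this class of networks. We prove corresponding tight bounds for ordered variables under the lattice distance, for a broad family of symmetric unimodal noise laws, and for networks with several classes of variables.

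## 1 Introduction

Given a Bayesian network and some observations, the most probable explanation (MPE) is the likeliest joint value assignment to the unobserved variables. Finding it is NP-hard [18]. In diagnosis and in cognitive modelling, an approximate answer is often useful only if it says roughly what the optimal answer says. An explanation of nearly optimal probability need not do so. This motivates *structure approximation*, where one minimizes the distance to the optimal solution [7, 12].

Kwisthout [9] studied structure approximation of MPE and found mainly obstacles. It is NP-hard to name the MPE value of even one variable of one's own choice. The positive results in [9] ignore the input: guess at random or, if values are ordered, take the middle one. Related lower bounds are known for satisfying assignments [3, 17, 22] and for networks of large treewidth [10]. The conclusion of [9] leaves open whether some constrained setting makes good structure approximation tractable while exact MPE remains hard.

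We give such a setting, with matching upper and lower bounds. An adversary chooses a network with positive tables, subject to a bound $\beta$ on the total influence that any variable receives from the others. Each variable then gets independent random soft evidence, in the manner of smoothed analysis [20]. For binary variables and uniformly random soft evidence, the outcome is governed by the largest solution $m$ of

$$m=\tanh(\beta m).$$

The following expected fractions can be approached in polynomial time. Unless NP = RP, no larger constants can be guaranteed.

| Influence bound $\beta$ | $\le 1$ | 1.01 | 1.1 | 1.5 | 2 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Variables determined with certainty, $1-m$ | 100% | 83% | 50% | 14% | 4% | 0% |
| Variables assigned correctly, $1-m/2$ | 100% | 91% | 75% | 57% | 52% | 50% |

The last column is the situation of [9], where nothing can be certified and guessing is optimal. For $\beta$ just above 1, exact MPE is intractable under the same assumption, yet almost all of it can be computed and certified.

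Earlier positive results concern regimes where the optimization problem itself becomes easy. Gamarnik, Goldberg and Weber [6] approximate the optimum of bounded-degree pairwise models with random rewards, under sufficient conditions for decay of correlations. Helmuth et al. [8] give approximation algorithms for Ising models in strong random fields. Lang et al. [11] approximately recover the optimum of Potts models that are close to stable instances. Our algorithm allows arbitrary degrees and tables of any arity, and its guarantee is optimal also where correlations do *not* decay. We know of no earlier tight bounds on structure approximation in that regime.

Several ingredients are borrowed. The algorithm is a recursion over self-avoiding paths, as in [6, 21], and it propagates intervals, as in [13]. The hardness proof encodes bits by the phases of a gadget, following Sly [19]; complete-graph gadgets appear in [5]. It spreads one answer over most variables, as in [3, 9, 17], and keeps the copies consistent with an expander, as in [14]. The fixed-point equation is that of the mean-field ferromagnet in a random field at zero temperature [16]. What we add is that this equation bounds the uncertainty in *every* network of the class, and that the bound is the computational limit.

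Section 2 sets up the model. Section 3 presents the algorithm (Subsection 3.1) and the matching lower bound (Subsection 3.2). Section 4 concludes.

## 2 Preliminaries

### 2.1 Bayesian networks and the noisy MPE problem

Let $\mathcal B$ be a Bayesian network with evidence $\mathbf e$ and unobserved variables $X_1,\dots,X_n$. Each $X_i$ has $c$ linearly ordered values, where $c\ge2$ is fixed. We code them by equally spaced points

$$\Omega=\{-1=\omega_0<\omega_1<\dots<\omega_{c-1}=1\},\qquad \Delta=\omega_1-\omega_0=\frac{2}{c-1}.$$

Throughout, the conditional probability tables are given explicitly and have positive rational entries. We write

$$f(x)=\ln\Pr(x,\mathbf e)=\sum_T f_T(x),$$

with one term $f_T$ for each table. *Soft evidence* $h_i\in\mathbb R$ for $X_i$ is a further observation whose likelihood is proportional to $\exp(h_ix_i)$.

NOISY MPE
**Instance:** A network $\mathcal B$, evidence $\mathbf e$, and soft evidence $h_1,\dots,h_n$, drawn independently after $\mathcal B$ and $\mathbf e$ have been fixed.
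**Output:** The explanation $x^*\in\Omega^n$ that maximizes $f(x)+\sum_i h_ix_i$.

All noise laws in this paper are *admissible*: they have a continuous, even density that is strictly decreasing on $[0,\infty)$, and they can be sampled to any precision in polynomial time. An algorithm may read as many digits of $h_i$ as its running time permits. Since the noise has a density, $x^*$ is almost surely unique.

We describe a law by the function $\psi(t)=\Pr(|h|\le t)$ for $t\ge0$. It is increasing and strictly concave, with $\psi(0)=0$. Moreover,

$$\Pr(h\in I)\le\psi(t)\ \text{ for every interval $I$ of length } 2t,\qquad \mathbb E\,\mathrm{sgn}(h+t)=\psi(t). \tag{1}$$

For binary variables, *uniformly random soft evidence* gives the two values likelihoods $U$ and $1-U$, with $U$ uniform on $(0,1)$. Then $h=\frac12\ln\frac{U}{1-U}$ and $\psi=\tanh$. This law also arises from the unary Gumbel perturbations of [15]. Gaussian and Laplace noise are admissible too.

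### 2.2 Structure approximation

The lattice distance of [9] is $d_L(x,x')=\sum_i|x_i-x_i'|/\Delta$. For binary variables it equals the Hamming distance. We normalize it as

$$\|x-x'\|=\frac1n\sum_i|x_i-x'_i|=\frac{2\,d_L(x,x')}{(c-1)n}.$$

The *error* of an algorithm with output $\hat x$ is $\mathbb E\|\hat x-x^*\|$. The expectation is over the soft evidence and the algorithm's coins.

A *certifying* algorithm returns for each $i$ an interval, with endpoints in $\Omega$, that almost surely contains $x_i^*$. Suppose this interval has half-width $w_i$. Let $\hat x_i$ be its midpoint, rounded to an adjacent value by a fair coin if necessary. The expected value of $|\hat x_i-x_i^*|$ over the coin is at most $w_i$. So certified intervals yield a structure approximation whose error is at most their expected average half-width. The trivial intervals $[-1,1]$ give error at most 1, and correspond to the two strategies of [9].

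### 2.3 Influence versus noise

Let $\partial_ig(x)$ be the change in $g$ when $x_i$ is raised by one step, divided by $\Delta$. The *influence* between distinct variables $X_i$ and $X_j$ is

$$A_{ij}=\sum_T\max_x|\partial_i\partial_jf_T(x)|,$$

and $A_{ii}=0$. The matrix $A$ is symmetric and can be read off the tables. For binary variables, each table contributes a quarter of its largest absolute log odds ratio between $X_i$ and $X_j$. A factor involving only one unobserved variable contributes nothing. The *total influence* on $X_i$ is $\sum_jA_{ij}$.

Different variables may be coupled with different strengths and receive different amounts of noise.

**Definition 1.** A *pattern* consists of a symmetric nonnegative $k\times k$ matrix $W$ and admissible laws $\psi_1,\dots,\psi_k$. A network *fits* the pattern if its unobserved variables are partitioned into classes $1,\dots,k$ (some possibly empty) such that each $X_i$ in class $a$ has noise law $\psi_a$ and

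$$\sum_{j\text{ in class }b}A_{ij}\le W_{ab}\qquad\text{for all }b.$$

The *residual uncertainty* of the pattern is the coordinatewise largest solution $m\in[0,1]^k$ of

$$m_a=\psi_a\big((Wm)_a\big),\qquad a=1,\dots,k. \tag{2}$$

The right side of (2) defines a continuous monotone map $\Psi$. Its iterates from the all-ones vector decrease to a fixed point. By monotonicity, this fixed point dominates every $v\in[0,1]^k$ with $v\le\Psi(v)$. In particular, $m$ exists.

For $k=1$ and $W=(\beta)$, a network fits when all total influences are at most $\beta$. We then write $m(\beta)$ for the largest solution of $m=\psi(\beta m)$. In general, $\|x-x'\|_a$ denotes the mean of $|x_i-x'_i|$ over class $a$.

## 3 Structure approximation of noisy MPE

We show that $m_a$ is the best error that can be guaranteed on class $a$ in polynomial time, unless NP = RP.

### 3.1 Certifying ordered variables

**Theorem 1.** *Fix $c\ge2$ and $\varepsilon>0$.*

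1. *For every pattern there is a deterministic polynomial-time certifying algorithm with the following guarantee. On every positive network that fits the pattern, the interval of each variable in class $a$ has expected half-width at most $m_a+\varepsilon$.*
2. *For every admissible law $\psi$ and every $\beta\ge0$ there is such an algorithm whose expected average half-width is at most $m(\beta)+\varepsilon$ on every positive network in which all variables have law $\psi$ and the largest eigenvalue of $A$ is at most $\beta$.*

A natural first attempt is to fix any variable whose best value is the same for all values of its neighbours, and to repeat. This is a form of dead-end elimination [2]. It does not reach the bound.

*Example 1.* Take two binary variables with $f(x)=\beta x_1x_2$ up to a constant. Elimination fixes neither variable when $|h_1|,|h_2|<\beta$. This has probability $\psi(\beta)^2>0$, even if $m(\beta)=0$. Now hold $x_1$ at a *fractional* value $s\in[-1,1]$. The best reply is $x_2=\mathrm{sgn}(h_2+\beta s)$, which does not depend on $h_1$. Integrating $\beta x_2$ over $s$ gives the exact gain from moving $x_1$ from $-1$ to $1$, apart from the term $2h_1$. This determines $x_1^*$.

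The algorithm applies this idea recursively. We first treat a single variable. For $g\in\mathbb R^{c-1}$, let $\Lambda(g,h)=\omega_\ell$, where $\ell\in\{0,\dots,c-1\}$ is the largest maximizer of $\sum_{l=1}^{\ell}(g_l+h)$.

**Lemma 1.** *The function $\Lambda$ is non-decreasing in every $g_l$. If $h$ has law $\psi$, and $g$ and $R\ge0$ are fixed vectors, then*

$$\mathbb E\,\frac{\Lambda(g+R,h)-\Lambda(g-R,h)}2\ \le\ \psi\Big(\frac1{c-1}\sum_\ell R_\ell\Big).$$

*Proof.* If $\ell$ is a maximizer, then $\sum_{\ell'<l\le\ell}(g_l+h)\ge0$ for all $\ell'<\ell$. These inequalities persist when $g$ increases, so the largest maximizer cannot decrease.

The function $V(h)=\max_\ell\sum_{l\le\ell}(g_l+h)$ is convex and piecewise linear, with integer slopes. It is zero for very negative $h$, and equals $\sum_lg_l+(c-1)h$ for large $h$. Hence

$$V(h)=\sum_{\ell=1}^{c-1}\max(0,h-\theta_\ell)$$

for some $\theta_1\le\dots\le\theta_{c-1}$ with $\sum_\ell\theta_\ell=-\sum_\ell g_\ell$. The right derivative of $V$ is the largest maximizer. So $\Lambda(g,h)\ge\omega_\ell$ exactly when $h\ge\theta_\ell$.

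Let $\theta^\pm$ be the thresholds for $g\pm R$. Monotonicity gives $\theta^+_\ell\le\theta^-_\ell$, and the sum formula gives $\sum_\ell(\theta_\ell^--\theta_\ell^+)=2\sum_\ell R_\ell$. By (1), the expectation in the lemma is

$$\frac1{c-1}\sum_\ell\Pr(\theta_\ell^+\le h<\theta_\ell^-)\le\frac1{c-1}\sum_\ell\psi\Big(\frac{\theta^-_\ell-\theta^+_\ell}2\Big).$$

Concavity of $\psi$ completes the proof. ∎

Extend $f$ to $[-1,1]^n$ by $f(z)=\mathbb Ef(Z)$, where each $Z_j$ independently rounds $z_j$ to an adjacent point of $\Omega$, with mean $z_j$. On the cell $\omega_{\ell-1}\le z_i\le\omega_\ell$, the extension is affine in $z_i$. Call its slope $F_{i\ell}(z)$. This slope does not depend on $z_i$, and it can be evaluated in polynomial time from the tables that contain $X_i$.

As a function of $z_j$, the slope is continuous and piecewise affine. Its own slopes are averages of values of $\partial_i\partial_jf$. Therefore

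$$|F_{i\ell}(z)-F_{i\ell}(z')|\le\sum_jA_{ij}|z_j-z'_j|. \tag{3}$$

A *pinning* $p$ holds some variables at values in $[-1,1]$. The other variables are *free*. Let $x^p$ be the extension of $p$, with free coordinates in $\Omega$, that maximizes $f(x)+\sum_{j\text{ free}}h_jx_j$.

Fix $\delta>0$. Let $D$ be an upper bound on the total influences, and let $K=\max(1,\lceil4D/\delta\rceil)$. The following procedure bounds $x_i^p$ for a free variable $X_i$.

**Procedure** BOUND$(p,i,t)$

1. If $t=0$, return $[-1,1]$.
2. For each $\ell=1,\dots,c-1$ and $r=1,\dots,K$:
   - Extend $p$ to $p_{\ell r}$ by pinning $X_i$ at $s_{\ell r}=\omega_{\ell-1}+r\Delta/K$.
   - For each free $j$ with $A_{ij}>0$, call BOUND$(p_{\ell r},j,t-1)$. Let $z_j^{\ell r}$ be the midpoint and $w_j^{\ell r}$ the half-width of the result.
   - For all other $j$, put $w_j^{\ell r}=0$. Let $z_j^{\ell r}$ be the pinned value if there is one, and $0$ otherwise.
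3. For each $\ell$, compute
$$\hat g_\ell=\frac1K\sum_{r=1}^KF_{i\ell}(z^{\ell r}),\qquad R_\ell=\frac\delta2+\frac1K\sum_{r=1}^K\sum_jA_{ij}w_j^{\ell r}.$$
4. Return $[\Lambda(\hat g-R,h_i),\ \Lambda(\hat g+R,h_i)]$.

To work with finite precision, compute each $\hat g_\ell\pm R_\ell+h_i$ to within $\delta/2$, rounding outwards. The interval returned then contains the one in step 4. It is contained in the interval that step 4 would give with $R_\ell+\delta/2$ in place of $R_\ell$.

Write $\psi_{(i)}$ for the law of $h_i$, and define

$$u_i^0=1,\qquad u_i^{t}=\psi_{(i)}\Big(\delta+\sum_jA_{ij}u_j^{t-1}\Big). \tag{4}$$

**Lemma 2.** *For every fixed pinning $p$ and free variable $X_i$, the interval BOUND$(p,i,t)$ almost surely contains $x_i^p$. Its expected half-width is at most $u_i^t$.*

*Proof.* Only finitely many pinnings occur, and they do not depend on the noise. So we may assume that all maximizers below are unique. We use induction on $t$. The case $t=0$ is trivial.

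*Containment.* Let $G(s)$ be the maximum of $f(x)+\sum_{j\text{ free},\,j\ne i}h_jx_j$ subject to $p$ and $x_i=s$. Put $g_\ell=(G(\omega_\ell)-G(\omega_{\ell-1}))/\Delta$. Then $x_i^p=\Lambda(g,h_i)$.

Fix $\ell$. For $r=0,\dots,K$, let $x^r$ be the maximizer that defines $G(s_{\ell r})$, where $s_{\ell0}=\omega_{\ell-1}$. On the $\ell$-th cell, $G$ is a maximum of affine functions, and $F_{i\ell}(x^r)$ is a subgradient at $s_{\ell r}$. Thus

$$F_{i\ell}(x^{r-1})\le\frac{G(s_{\ell r})-G(s_{\ell,r-1})}{\Delta/K}\le F_{i\ell}(x^r).$$

Average over $r=1,\dots,K$. The middle term becomes $g_\ell$. The outer averages differ by $(F_{i\ell}(x^K)-F_{i\ell}(x^0))/K$, which by (3) is at most $2D/K\le\delta/2$.

By induction, $|x_j^r-z_j^{\ell r}|\le w_j^{\ell r}$ whenever $r\ge1$ and $A_{ij}>0$. Another use of (3) gives $|g_\ell-\hat g_\ell|\le R_\ell$. Containment follows from the monotonicity of $\Lambda$.

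*Width.* The variable $X_i$ is pinned in every recursive call, so none of these calls reads $h_i$. Hence $\hat g$ and $R$ are independent of $h_i$. Condition on them and apply Lemma 1, allowing $\delta/2$ for rounding. By Jensen's inequality, the expected half-width is at most

$$\psi_{(i)}\Big(\delta+\frac1{(c-1)K}\sum_{\ell,r}\sum_jA_{ij}\,\mathbb Ew_j^{\ell r}\Big).$$

By induction $\mathbb Ew_j^{\ell r}\le u_j^{t-1}$, so this is at most $u_i^t$. ∎

The proof needs no independence between the intervals of different neighbours. This is why cycles and large tables do no harm.

*Proof (of Theorem 1).* Run BOUND$(\emptyset,i,t)$ for every $i$, with constants $t$ and $\delta$ chosen below. Each run makes $O((cKn)^t)$ calls. We can take $D$ constant in part 1 and $D=\beta\sqrt n$ in part 2. So the running time is polynomial.

For part 1, put $v_a^0=1$ and $v_a^t=\psi_a(\delta+(Wv^{t-1})_a)$. By induction, $u_i^t\le v_a^t$ for all $i$ in class $a$. When $\delta=0$, the vectors $v^t$ converge to $m$. Choose $t$ so that they are within $\varepsilon/2$ of $m$. By continuity, $v_a^t\le m_a+\varepsilon$ for all $a$ once $\delta>0$ is small enough.

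For part 2, note that $y\mapsto\psi(\sqrt y)^2$ is concave. Indeed, its derivative at $y=s^2$ is $\psi'(s)\cdot\psi(s)/s$, a product of nonnegative non-increasing functions. Let $\rho_t$ be the root mean square of the entries of $u^t$. The operator norm of the symmetric nonnegative matrix $A$ is its largest eigenvalue. So (4), Jensen's inequality and the triangle inequality give

$$\rho_t\le\psi(\delta+\beta\rho_{t-1}),\qquad\rho_0=1.$$

As before, suitable $t$ and $\delta$ give $\rho_t\le m(\beta)+\varepsilon$. The mean of the entries of $u^t$ is at most $\rho_t$. ∎

If every variable occurs in a bounded number of tables of bounded size, each run inspects only a bounded part of the network. The algorithm then uses $O(n)$ arithmetic operations.

### 3.2 Computational complexity

The uncertainty left by Theorem 1 cannot be removed, even in very plain networks. Call a network *$d$-simple* if it has the following form:

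- The unobserved variables are roots, each with at most $d$ children.
- Every other node is a binary finding, observed to be TRUE, with two roots as its parents.
- The probability of each finding being TRUE is non-decreasing in both parents.

**Theorem 2.** *Fix $c\ge2$, a pattern, a class $a$, and a number $m'<m_a$. There is a constant $d$ such that, unless NP = RP, no randomized polynomial-time algorithm achieves $\mathbb E\|\hat x-x^*\|_a\le m'$ on all positive $d$-simple networks that fit the pattern and have class $a$ nonempty.*

We reduce from the following problem. For suitable constants $d_0$ and rational $\alpha,\gamma\in(0,1)$, it is NP-hard [1, 14].

GAP INDEPENDENT SET
**Instance:** A graph $G=(V,E)$ with $q$ vertices and maximum degree at most $d_0$, whose independence number is either at least $(\alpha+\gamma)q$ or at most $(\alpha-\gamma)q$.
**Question:** Does the first case hold?

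We also use explicit expanders [4]. There is a constant $\chi>0$ such that, on any square number of vertices, one can construct in polynomial time a graph of bounded degree in which every set $S$ of at most half the vertices has at least $\chi|S|$ outgoing edges.

Assume $m_a>0$, since otherwise there is nothing to prove. Fix $\varepsilon\in(0,1)$ with $m'\le m_a-9\varepsilon$. We first build a quadratic function whose near-maximizers display the answer on most of their bits. We then represent each bit by a block of noisy variables.

**Spreading the answer.** Let $L=\lceil1/\varepsilon\rceil$. Take an expander on a set $Z\supseteq V$ with $Lq\le|Z|\le4Lq$, and let $E'$ be its set of edges, with loops removed. For bits $y_v$ ($v\in V$) and $z_w$ ($w\in Z$), define

$$H(y,z)=\sum_{v\in V}(y_v-\alpha)z_v-\sum_{vv'\in E}y_vy_{v'}-\frac2\chi\sum_{ww'\in E'}(z_w+z_{w'}-2z_wz_{w'}).$$

The *answer bit* is 1 if $G$ is a yes-instance and 0 otherwise.

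**Lemma 3.** *If $H(y,z)=\max H-\Gamma$, then at most $4L\Gamma/\gamma$ of the bits $z_w$ differ from the answer bit.*

*Proof.* Let $j$ be a majority value of $z$, and let $r$ be the number of other entries. Setting all of $z$ to $j$ changes the first sum by at most $r$. It also removes a penalty of at least $2r$. So $H$ increases by at least $r$.

With $z$ all zero, the maximum over $y$ is $0$. With $z$ all one, it is the independence number minus $\alpha q$. Thus the answer bit beats the other constant choice by at least $\gamma q$.

If $j$ is the answer bit, then $r\le\Gamma$. Otherwise $\Gamma\ge\gamma q$, and so $|Z|\le4L\Gamma/\gamma$. ∎

**A block with two phases.** Discard all classes that are not connected to $a$ through positive entries of $W$. By (2), every remaining $m_b$ is positive. Strict concavity gives $\Psi((1-\varepsilon)m)>(1-\varepsilon)m$ in every coordinate. This stays true when $W$ is replaced by $W'=\vartheta W$, for some $\vartheta<1$ close to 1. Hence the residual uncertainty $\mu$ of $W'$ satisfies $\mu\ge(1-\varepsilon)m$. Put

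$$\tau=W'\mu,\qquad\beta_b=\tau_b/\mu_b,\qquad\text{so that}\quad\mu_b=\psi_b(\tau_b)=\psi_b(\beta_b\mu_b).$$

A *block* has $N$ variables in each remaining class. For an assignment $x$ to a block, let $\sigma_b(x)$ be the mean of $x$ over class $b$. The *score* of $x$ is

$$S(x)=\tfrac12\,\sigma(x)^{\mathsf T}W'\sigma(x)+\frac1N\sum_i(h_ix_i-|h_i|).$$

The terms $|h_i|$ do not depend on $x$ and serve only as a normalization. The two *phases* $\xi^+$ and $\xi^-$ of the block are the assignments

$$\xi_i^\pm=\mathrm{sgn}(h_i\pm\tau_b)\qquad\text{for $i$ in class }b.$$

**Lemma 4.** *For every $\eta>0$ there is $\zeta>0$ such that, for every $\kappa>0$ and all sufficiently large $N$, the following hold together with probability at least $1-\eta$.*

- *(a) $|\sigma_b(\xi^s)-s\mu_b|\le\eta$ for both signs $s$ and all classes $b$.*
- *(b) $S(\xi^s)\ge\max S-\kappa$ for both signs $s$.*
- *(c) For every $x$ with $S(x)\ge\max S-\zeta$, there is a sign $s$ such that $\|x-\xi^s\|_b\le\eta$ for all classes $b$.*

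*Proof.* Expanding the squares shows that

$$\tfrac12\sigma^{\mathsf T}W'\sigma=\tfrac12\sum_b\beta_b\sigma_b^2-\Pi(\sigma),\qquad\Pi(\sigma)=\tfrac14\sum_{b,b'}W'_{bb'}\mu_b\mu_{b'}\Big(\frac{\sigma_b}{\mu_b}-\frac{\sigma_{b'}}{\mu_{b'}}\Big)^2.$$

With $h$ distributed according to $\psi_b$, define

$$\varphi_b(t)=\mathbb E\big(|h+\beta_bt|-|h|\big)-\tfrac12\beta_bt^2,\qquad\Phi(\sigma)=\sum_b\varphi_b(\sigma_b)-\Pi(\sigma).$$

The function $\varphi_b$ is even. By (1), its derivative for $t\ge0$ is $\beta_b(\psi_b(\beta_bt)-t)$. By strict concavity, this is positive on $(0,\mu_b)$ and negative beyond $\mu_b$. So $\varphi_b$ is maximized exactly at $\pm\mu_b$. The classes are connected, so $\Pi$ vanishes only when all ratios $\sigma_b/\mu_b$ agree. Therefore the maximizers of $\Phi$ are exactly $\mu$ and $-\mu$.

Let $\Phi_N$ be $\Phi$ with each expectation replaced by the average over the corresponding class of the block. For $x_i\in[-1,1]$ and real $t$, we have $tx_i=|t|-|t|\,|x_i-\mathrm{sgn}\,t|$. Writing $\sigma=\sigma(x)$, we obtain

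$$S(x)=\Phi_N(\sigma)-Q(x),\qquad Q(x)=\frac1N\sum_b\sum_{i\text{ in class }b}|h_i+\beta_b\sigma_b|\cdot\big|x_i-\mathrm{sgn}(h_i+\beta_b\sigma_b)\big|. \tag{5}$$

All limits below are in probability, as $N\to\infty$. The summands in $\Phi_N$ are bounded and uniformly Lipschitz in $\sigma$. So the law of large numbers gives $\Phi_N\to\Phi$ uniformly on the cube. With (1), it also gives $\sigma(\xi^s)\to s\mu$. This proves (a).

A variable contributes to $Q(\xi^s)$ only if $h_i+\beta_b\sigma_b(\xi^s)$ and $h_i+s\tau_b$ have different signs. In that case the first has absolute value at most $\beta_b|\sigma_b(\xi^s)-s\mu_b|$. Hence $Q(\xi^s)\to0$, and $S(\xi^s)\to\max\Phi$. Since $S\le\max\Phi_N$ by (5), also $\max S\to\max\Phi$. This proves (b).

For (c), choose $r>0$ with $r+2\psi_b(2r)<\eta$ for all $b$. By compactness, there is $\zeta\in(0,r^2/2)$ such that $\Phi(\sigma)\ge\max\Phi-2\zeta$ forces $\max_b|\beta_b\sigma_b-s\tau_b|\le r$ for some sign $s$. By (5), with probability tending to 1, every $x$ with $S(x)\ge\max S-\zeta$ satisfies

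$$\big(\max\Phi-\Phi(\sigma(x))\big)+Q(x)\le2\zeta.$$

Both terms are nonnegative. So such an $x$ has a sign $s$ as above, and $Q(x)\le r^2$.

Consider class $b$. If $|h_i+s\tau_b|>2r$, then $h_i+\beta_b\sigma_b$ has sign $\xi_i^s$ and absolute value greater than $r$. Together, these variables contribute at most $Q(x)/r\le r$ to $\|x-\xi^s\|_b$. By (1), the other variables form a fraction at most $\psi_b(2r)+o(1)$ of the class. Each of them differs from $\xi_i^s$ by at most 2. The total is below $\eta$ with probability tending to 1. ∎

**The network.** Take one block for each variable of $H$. There are $P=q+|Z|$ blocks. The phase $+$ stands for the bit 1 and the phase $-$ for the bit 0. The bit of block $B$ can be read approximately from any class $b$, as

$$\tfrac12\big(1+\sigma_b(x_B)/\mu_b\big).$$

Fix classes $b_0,b_1$, possibly equal, with $W_{b_0b_1}>0$. In each quadratic monomial of $H$, replace one factor by its reading from class $b_0$ and the other by its reading from class $b_1$. In the linear monomials use class $b_0$. Call the result $\tilde H$. It is a function of the vectors $\sigma(x_B)$, and it agrees with $H$ when all of them equal $\pm\mu$.

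Each variable of $H$ lies in a bounded number of monomials, with bounded coefficients. So there is a constant $C$, independent of $G$ and $N$, with two properties:

- Changing one vector $\sigma(x_B)$ by at most $t$ in each coordinate, within the cube, changes $\tilde H$ by at most $Ct$.
- In the function $N\tilde H$, the total influence on any variable is at most $C$.

Choose the remaining constants in this order:

1. $\eta\in(0,\varepsilon]$ with $(4L/\gamma)(3+7C)\eta\le\varepsilon$;
2. $\zeta$ from Lemma 4;
3. $\lambda>0$ with $2\lambda(C+\eta)\le\zeta$ and $\lambda C<(1-\vartheta)W_{b_0b_1}$;
4. $N$ from Lemma 4, for $\kappa=\lambda\eta$.

The intended log-probability, up to an additive constant, is

$$f_0(x)=\frac N2\sum_B\sigma(x_B)^{\mathsf T}W'\sigma(x_B)+\lambda N\tilde H(x).$$

It has the form $\sum_{i<j}J_{ij}x_ix_j+\sum_iU_i(x_i)$. Make each $X_i$ a root with prior proportional to $\exp\big(U_i(x_i)-x_i\sum_j|J_{ij}|\big)$. For each pair with $J_{ij}\ne0$, add an observed finding with

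$$\Pr(\text{TRUE}\mid x_i,x_j)=\exp\big(J_{ij}x_ix_j+|J_{ij}|(x_i+x_j-4)\big).$$

This probability lies in $(0,1)$ and is non-decreasing in both parents. The network realizes $f_0$, and it is $d$-simple for a constant $d$.

Within a block, the total influence of class $b'$ on a variable of class $b$ is at most $\vartheta W_{bb'}$. The term $\lambda N\tilde H$ adds at most $\lambda C$, and only between classes $b_0$ and $b_1$. So the network fits the pattern, with slack in every positive entry of $W$.

Only finitely many different tables occur as $G$ varies. Round them once and for all to positive rational tables, preserving monotonicity. Do this so finely that the network still fits the pattern, and that the absolute errors in the logarithms of all tables touching any one block sum to at most $\lambda\eta N$. Call the result $\mathcal B_G$. It can be built from $G$ in polynomial time. Up to the rounding errors and a constant, its MPE $x^*$ maximizes

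$$N\Big(\sum_BS(x_B)+\lambda\tilde H(x)\Big). \tag{6}$$

*Proof (of Theorem 2).* Call a block *good* if it satisfies (a)–(c) of Lemma 4. Let $P_0$ be the number of bad blocks, so that $\mathbb EP_0\le\eta P$.

*Every good block is close to a phase.* Replace $x_B^*$ by a maximizer of the score of $B$. This changes $\lambda\tilde H$ by at most $2\lambda C$. It changes the rounding error, divided by $N$, by at most $2\lambda\eta$. Since $x^*$ is optimal, $S(x_B^*)\ge\max S-\zeta$.

By (c), each good block therefore has a sign $s_B$ with $\|x_B^*-\xi_B^{s_B}\|_b\le\eta$ for all $b$. By (a), $\sigma(x_B^*)$ is then within $2\eta$ of $s_B\mu$ in each coordinate. Give the bad blocks arbitrary signs. We identify signs with bits, and write $H(s)$ for the resulting value of $H$.

*The phases nearly maximize $H$.* Let $s^\circ$ maximize $H$, and put $\Gamma=H(s^\circ)-H(s)$. Let $x^\circ$ equal $\xi_B^{s_B^\circ}$ on good blocks and $x_B^*$ on bad blocks. By the Lipschitz property of $\tilde H$,

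$$\tilde H(x^*)\le H(s)+C(2\eta P+2P_0),\qquad\tilde H(x^\circ)\ge H(s^\circ)-C(\eta P+2P_0).$$

Compare $x^*$ with $x^\circ$ in (6), using (b) and the bound on rounding errors. This gives

$$\lambda\big(\tilde H(x^\circ)-\tilde H(x^*)\big)\le\sum_B\big(S(x_B^*)-S(x_B^\circ)\big)+2\lambda\eta P\le3\lambda\eta P.$$

Hence $\Gamma\le(3+3C)\eta P+4CP_0$, and $\mathbb E\Gamma\le(3+7C)\eta P$.

*The MPE displays the answer.* Let $s^*$ be the sign of the answer bit. By Lemma 3 and the choice of $\eta$, the expected number of blocks that represent a bit $z_w$ and have $s_B\ne s^*$ is at most $\varepsilon P$. At most $\varepsilon P$ blocks represent bits $y_v$. The expected number of bad blocks is also at most $\varepsilon P$. On every other block, $x^*$ is within $\eta\le\varepsilon$ of the phase $s^*$.

Now let $\xi^+$ and $\xi^-$ denote the assignments that put *all* blocks in the same phase. Distances on a block are at most 2, so

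$$\mathbb E\|x^*-\xi^{s^*}\|_a\le7\varepsilon.$$

Since $\xi^+\ge\xi^-$ coordinatewise, (1) gives

$$\mathbb E\|\xi^+-\xi^-\|_a=2\mu_a\ge2m_a-2\varepsilon.$$

*Deciding the instance.* Suppose an algorithm achieves $\mathbb E\|\hat x-x^*\|_a\le m_a-9\varepsilon$ on $\mathcal B_G$. The triangle inequality gives first

$$\mathbb E\|\hat x-\xi^{s^*}\|_a\le m_a-2\varepsilon,\qquad\text{and then}\qquad\mathbb E\|\hat x-\xi^{-s^*}\|_a\ge m_a.$$

So the statistic $\|\hat x-\xi^-\|_a-\|\hat x-\xi^+\|_a$ has an expectation of sign $s^*$ and absolute value at least $2\varepsilon$.

The statistic lies in $[-2,2]$. It depends only on $\hat x$, the noise, and the constant $\tau_a$. Replacing $\tau_a$ and the noise by sufficiently close rationals when evaluating it changes its expectation by at most $\varepsilon$. We can therefore sample the noise ourselves, run the algorithm, and average the statistic over $O(1/\varepsilon^2)$ independent trials. By Chebyshev's inequality, the average has sign $s^*$ with probability at least $2/3$. Thus NP ⊆ BPP, which implies NP = RP by the self-reducibility of satisfiability. ∎

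Combining the two theorems for a single class gives the law announced in the introduction.

**Corollary 1.** *Fix $c\ge2$, $\beta\ge0$, an admissible law $\psi$ and $\varepsilon>0$, and let $m=m(\beta)$. Consider positive networks with $n$ ordered $c$-valued unobserved variables, total influences at most $\beta$, and independent soft evidence with law $\psi$.*

1. *Expected lattice distance $(m+\varepsilon)(c-1)n/2$ from the MPE can be achieved in polynomial time. Unless NP = RP, expected distance $(m-\varepsilon)(c-1)n/2$ cannot.*
2. *For $c=2$, the MPE values of an expected fraction $1-m-\varepsilon$ of the variables can be certified in polynomial time. Unless NP = RP, those of an expected fraction $1-m+\varepsilon$ cannot.*

*Proof.* Apply Theorems 1 and 2 with $k=1$, together with the midpoint rule of Subsection 2.2. For $c=2$, a half-width is 0 if the variable is certified and 1 otherwise. Certifying an expected fraction $1-m+\varepsilon$ would therefore give error at most $m-\varepsilon$. ∎

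**Corollary 2.** *For every $\varepsilon>0$ there is $\beta>1$ such that the following holds for positive binary networks with total influences at most $\beta$ and uniformly random soft evidence. An expected fraction $1-\varepsilon$ of the MPE can be certified in polynomial time. Unless NP = RP, no polynomial-time algorithm finds the whole MPE with probability $1-o(1)$ on all these networks.*

*Proof.* For $\psi=\tanh$ we have $m(\beta)>0$ when $\beta>1$, and $m(\beta)\to0$ as $\beta$ decreases to 1. Choose $\beta$ with $0<m(\beta)<\varepsilon$ and apply Corollary 1. An exact algorithm as described would have error $o(1)$. Solving small networks by exhaustive search would bring its error below $m(\beta)/2$ on all networks of the class. ∎

## 4 Conclusion

For positive networks with binary or ordered variables, bounded influences and admissible random soft evidence, equation (2) determines how much of the MPE can be found in polynomial time, assuming NP ≠ RP. The optimal method is to certify an interval for each variable and then take its middle. The strategy of [9] is thus the right final step, once the intervals have been narrowed.

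Corollary 2 supplies the kind of setting that [9] asked for, with exact inference intractable and accurate structure approximation tractable. The same paper suggested monotonicity as a possible source of better approximations. Monotonicity of the individual tables does not improve our bounds, since the networks of Theorem 2 have that property.

Our bounds are optimal over a class of networks, and a particular network may be much easier. The degree $d$ in Theorem 2 depends on the accuracy, so the exact limit for a fixed degree remains open. It also remains open what the limit is under the Hamming distance for variables with three or more values. Finally, our lower bound uses noise that is independent of the true state. The optimal error may be smaller when all evidence is generated by the network itself.

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.
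2. J. Desmet, M. De Maeyer, B. Hazes, and I. Lasters. The dead-end elimination theorem and its use in protein side-chain positioning. *Nature*, 356:539–542, 1992.
3. U. Feige, M. Langberg, and K. Nissim. On the hardness of approximating NP witnesses. In *Proceedings of APPROX*, LNCS 1913, pages 120–131, 2000.
4. O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 22(3):407–420, 1981.
5. A. Galanis, A. Kalavasis, and A. V. Kandiros. On sampling from Ising models with spectral constraints. In *Proceedings of APPROX/RANDOM*, 2024.
6. D. Gamarnik, D. A. Goldberg, and T. Weber. Correlation decay in random decision networks. *Mathematics of Operations Research*, 39(2):229–261, 2014.
7. M. Hamilton, M. Müller, I. van Rooij, and T. Wareham. Approximating solution structure. In *Dagstuhl Seminar Proceedings* 07281, 2007.
8. T. Helmuth, H. Lee, W. Perkins, M. Ravichandran, and Q. Wu. Approximation algorithms for the random-field Ising model. arXiv:2108.11889, 2021.
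9. J. Kwisthout. Structure approximation of most probable explanations in Bayesian networks. In *Proceedings of ECSQARU*, 2013.
10. J. Kwisthout. Tree-width and the computational complexity of MAP approximations in Bayesian networks. *Journal of Artificial Intelligence Research*, 53:699–720, 2015.
11. H. Lang, A. Reddy, D. Sontag, and A. Vijayaraghavan. Beyond perturbation stability: LP recovery guarantees for MAP inference on noisy stable instances. In *Proceedings of AISTATS*, PMLR 130, pages 3043–3051, 2021.
12. E. Millgram. Coherence: The price of the ticket. *Journal of Philosophy*, 97:82–93, 2000.
13. J. M. Mooij and H. J. Kappen. Bounds on marginal probability distributions. In *Advances in Neural Information Processing Systems 21*, 2008.
14. C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440, 1991.
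15. G. Papandreou and A. L. Yuille. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. In *Proceedings of ICCV*, pages 193–200, 2011.
16. T. Schneider and E. Pytte. Random-field instability of the ferromagnetic state. *Physical Review B*, 15:1519–1522, 1977.
17. D. Sheldon and N. E. Young. Hamming approximation of NP witnesses. *Theory of Computing*, 9:685–702, 2013.
18. S. E. Shimony. Finding MAPs for belief networks is NP-hard. *Artificial Intelligence*, 68(2):399–410, 1994.
19. A. Sly. Computational transition at the uniqueness threshold. In *Proceedings of FOCS*, pages 287–296, 2010.
20. D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.
21. D. Weitz. Counting independent sets up to the tree threshold. In *Proceedings of STOC*, pages 140–149, 2006.
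22. A. L. Zabokritskiy. Hamming approximation for strict 3-SAT with vanishing advantage. arXiv:2612.34664, 2026.
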